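\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\hor}{\Phi_{\mathrm{hor}}}
\newcommand{\ver}{\Phi_{\mathrm{ver}}}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

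\title{Sharp growth bounds for a function relative to a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em quadratic functional growth constant} of a convex function relative to a polytope controls the linear convergence of first-order methods on that polytope. For $f(u)=g(Eu)+\ip{b}{u}$ with $g$ strongly convex, Gutman and Pe\~na bounded this constant from below by a local facial distance. Their bound is one-sided, and it depends on the gradient of $g$ at the solution.

We replace the local facial distance by a {\em cap distance}, which is never smaller and gives the exact growth constant of every convex quadratic. From it we derive an explicit bound in terms of slacks and multipliers. On the $m$-dimensional cube this bound is within a factor of four times the condition number of $f$, whereas the facial distance can be off by a factor of order $m$. We also prove a growth inequality whose two geometric constants are best possible and do not depend on $g$, which may be nonsmooth. As a consequence, when $g$ is smooth the Frank-Wolfe algorithm with away steps converges linearly, after an additive delay, at a rate bounded independently of $b$.
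\end{abstract}

\section{Introduction}\label{sec.intro}

Let $A\in\R^{m\times n}$, let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex, and consider the convex problem
\begin{equation}\label{eq.prob}
f^\star=\min_{u\in\conv(A)}f(u)=\min_{x\in\Delta_{n-1}}f(Ax).
\end{equation}
Write $Z^\star\subseteq\Delta_{n-1}$ for the set of optimal weights. Building on Necoara, Nesterov, and Glineur~\cite{NNG}, Gutman and Pe\~na~\cite{GP18} introduced the {\em quadratic functional growth constant} of $f$ relative to $A$,
\begin{equation}\label{eq.mustar}
\mu^\star_{f,A}:=\inf_{x\in\Delta_{n-1}\setminus Z^\star}\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2},
\end{equation}
together with a relative smoothness constant $L_{f,A}$. When distances are measured in the $\ell_1$ norm, the ratio $L_{f,A}/\mu^\star_{f,A}$ bounds the linear rate of the Frank-Wolfe algorithm with away steps. The main theorem of~\cite{GP18} concerns functions of the form
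\begin{equation}\label{eq.f}
f(u)=g(Eu)+\ip{b}{u},
\end{equation}
where $E\in\R^{p\times m}$, $b\in\R^m$, and $g$ is differentiable and strongly convex. It bounds $\mu^\star_{f,A}$ from below by a {\em local facial distance} of the polytope generated by $\bar A:=\matr{EA\\ b\transp A}$. We improve that theorem in three ways.

First, we determine the growth constant. The local facial distance ignores where the solution lies in its face. We define a {\em cap distance} that takes this position into account. Theorem~\ref{thm.cap} shows that the cap distance gives $\mu^\star_{f,A}$ exactly for convex quadratics, singular or not, and up to the condition number of $g$ in general. The bound of~\cite{GP18} is the value of ours at the worst position of the solution.

Second, we make the gain explicit. Theorem~\ref{thm.margin} bounds $\mu^\star_{f,A}$ in terms of the slacks and multipliers of the constraints at the solution, without any nondegeneracy assumption. On the cube $[0,1]^m$ we prove a matching upper bound. For instance, for $f(u)=\frac12\|u-c\|_2^2$ with $c$ in the interior of the cube, the bound of~\cite{GP18} is always $1/(4m)$. The true constant has order $1/\sqrt m$ when the entries of $c$ are evenly spaced, and it can have order one even when $c$ is arbitrarily close to the boundary.

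Third, we remove the gradient of $g$ from the bound. Theorem~\ref{thm.huber} shows that $f$ grows at least like a Huber function, quadratic near $Z^\star$ and linear farther away. The curvature of this function is given by a {\em horizontal} facial distance of $\bar A$ and its slope by a {\em vertical} one. Both are optimal for every $(A,E,b)$. The function $g$ may be nonsmooth and extended-valued, and no constraint qualification is needed. Only the vertical distance can tend to zero as $b$ varies, and we show that it enters the iteration count of first-order methods as an additive term. In the bounds of~\cite{GP18}, any deterioration caused by $b$ multiplies the logarithm of the accuracy.

The closest earlier work is~\cite{BS,GP18,GP21,PR,WPP}. The lifted matrix $\bar A$ and the local facial distance come from Pe\~na and Rodr\'iguez~\cite{PR}. They also restricted the facial distance to the smallest face containing the solutions, an idea developed further by Wirth, Pe\~na, and Pokutta~\cite{WPP}. That restriction gives no gain in the examples above. The article~\cite{GP21} extends the lower bound of~\cite{GP18} to other polyhedra and norms through constants of Hoffman type. In the presence of a linear term its bound still involves the gradient, as does the error bound of Beck and Shtern~\cite[Lemma 2.5]{BS}. Our caps are related to the pyramidal width~\cite{LJ}, the restricted width~\cite{PRS}, and the vertex distance~\cite{WPP}. When the gradient of $f$ vanishes at the solution, the cap distance describes a Hoffman constant of the kind studied in those papers. What is new in Theorem~\ref{thm.cap} is the exact treatment of the first-order term.

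The normalization of slacks in Theorem~\ref{thm.margin} has been used to bound facial distances and related quantities in~\cite{BS,GH,PW,WPP}. Those bounds do not use the size of the optimal slacks or multipliers. The analyses in~\cite{BRZ,Garber20,GM} do use such information, but they describe the algorithm after it has identified a face, and the time this takes depends on the smallest positive multiplier. Decomposition-invariant methods~\cite{Garber26,GMe} have better rates on the cube than the away-step algorithm. They use a different away oracle, and their analysis does not bound $\mu^\star_{f,A}$. Theorem~\ref{thm.huber} rests on two classical properties of linear programs, namely the Lipschitz continuity of their solution sets~\cite{Li93,MS} and weak sharp minima~\cite{BF}. Error bounds with a linear and a square root term are known for a fixed piecewise quadratic program~\cite{Li95}. Our contribution there is the uniformity in $g$ and the exact constants.

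Section~\ref{sec.growth} contains the three theorems and their proofs. Section~\ref{sec.algos} derives their consequences for the Frank-Wolfe algorithm with away steps and for the projected gradient algorithm.

\section{Growth relative to a polytope}\label{sec.growth}

We begin with notation. As in~\cite{GP18}, the symbol $A$ stands both for a matrix and for the set of its columns $a_1,\dots,a_n$. For $u\in\conv(A)$ put $Z_A(u):=\{z\in\Delta_{n-1}:Az=u\}$. Distances in $\R^n$ are measured in the $\ell_1$ norm, and $\R^p$ carries an arbitrary norm $\|\cdot\|$. We write $(\cdot)_+$ for the entrywise positive part.

We call $g$ {\em $\mu$-strongly convex} if $\mu>0$ and, for all $y,y'\in\conv(EA)$ and $t\in(0,1)$,
\begin{equation}\label{eq.sc}
g(ty+(1-t)y')\le tg(y)+(1-t)g(y')-\frac{\mu}{2}t(1-t)\|y-y'\|^2.
\end{equation}
For differentiable $g$ let $D_g(y',y):=g(y')-g(y)-\ip{\nabla g(y)}{y'-y}$. Then~\eqref{eq.sc} is equivalent to $D_g(y',y)\ge\frac\mu2\|y'-y\|^2$ on $\conv(EA)$. We call $g$ {\em $L$-smooth} if $D_g(y',y)\le\frac L2\|y'-y\|^2$ on that set.

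For $\bar y,\bar w\in\R^{p+1}$, the vectors $y,w\in\R^p$ consist of the first $p$ entries. For $v\in\R^p$ let $\bar v:=(v,1)$ and
\[
F(v):=\Argmin_{\bar y\in\conv(\bar A)}\ip{\bar v}{\bar y},\qquad
W(v):=\bigcup_{G}\big(\conv(\bar A\setminus G)-G\big),
\]
where $G$ ranges over the nonempty faces of $F(v)$ and $\conv(\emptyset)=\emptyset$. The sets $F(v)$ are the {\em lower faces} of $\conv(\bar A)$. The set $W(v)$ is compact and does not contain $0$, and $\ip{\bar v}{\bar w}\ge0$ for all $\bar w\in W(v)$.

\subsection{The cap distance}\label{subsec.cap}

Suppose $\bar A$ has at least two different columns. Define the {\em local facial distance} by
\[
\Phi_{\mu,v}(\bar A)^2:=\min_{\bar w\in W(v)}\left\{\mu\|w\|^2+2\ip{\bar v}{\bar w}\right\}.
\]
In this notation, \cite[Theorem 1]{GP18} states that if $g$ is differentiable and $\mu$-strongly convex, $u^\star$ solves~\eqref{eq.prob}, and $v=\nabla g(Eu^\star)$, then
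\begin{equation}\label{eq.GP}
\mu^\star_{f,A}\ge\frac{\Phi_{\mu,v}(\bar A)^2}{4}>0.
\end{equation}
In~\cite{GP18} both $v$ and the last row of $\bar A$ carry a factor $2/\mu$, so our $\Phi_{\mu,v}(\bar A)^2$ is their $\mu_g\Phi_v(\bar A)^2$. We drop that factor in order to keep $\bar A$ independent of $g$.

Only some of the vectors in $W(v)$ matter at a given solution. The next definition selects them.

\begin{definition}\label{def.cap}
\mbox{}
\begin{itemize}
\item[(a)] Let $A$ be any matrix, $u\in\conv(A)$, and $\delta\in(0,1]$. A vector $w$ is a {\em chord of $A$ at $u$ with weight $\delta$} if there are an affine function $\ell$, nonnegative on $A$, and points
\begin{gather*}
q_0\in\conv\{a\in A:\ell(a)=0\},\qquad q_1\in\conv\{a\in A:\ell(a)\le1\},\\
q_2\in\conv\{a\in A:\ell(a)\ge1\}
\end{gather*}
such that $u=\delta q_0+(1-\delta)q_1$ and $w=q_2-q_0$. Let $\C(A,u)$ be the set of all such pairs $(\delta,w)$.
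\item[(b)] For $\mu>0$, $v\in\R^p$, and $\bar y\in F(v)$, define the {\em cap distance} by
\[
\Theta_{\mu,v}(\bar A,\bar y)^2:=\inf_{(\delta,\bar w)\in\C(\bar A,\bar y)}\left\{\mu\|w\|^2+\frac2\delta\ip{\bar v}{\bar w}\right\}.
\]
\end{itemize}
\end{definition}

The inequality $\ell\le1$ cuts a cap from the polytope, and a chord crosses that cap starting from the face $\ell=0$. A cap counts only if its own columns can represent $u$. Thus a thin cap far from the solution has no effect on $\Theta$, although it can make $\Phi$ small.

\begin{theorem}\label{thm.cap}
Suppose $\bar A$ has at least two different columns and $f$ is given by~\eqref{eq.f}, with $g$ differentiable and $\mu$-strongly convex. Then $\bar y^\star:=\bar Az$ does not depend on $z\in Z^\star$, and $\bar y^\star\in F(v)$ for $v:=\nabla g(y^\star)$. Furthermore:
\begin{itemize}
\item[(a)] The growth constant satisfies
\[
\mu^\star_{f,A}\ge\frac{\Theta_{\mu,v}(\bar A,\bar y^\star)^2}{4},
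\qquad\text{and}\qquad
\min_{\bar y\in F(v)}\Theta_{\mu,v}(\bar A,\bar y)=\Phi_{\mu,v}(\bar A).
\]
\item[(b)] If $g$ is also $L$-smooth, then
\[
\mu^\star_{f,A}\le\frac L\mu\cdot\frac{\Theta_{\mu,v}(\bar A,\bar y^\star)^2}{4}.
\]
\item[(c)] The lower bound in (a) is the infimum of $\mu^\star_{f,A}$ over all differentiable $\mu$-strongly convex functions $g$ that yield the same pair $(\bar y^\star,v)$.
\end{itemize}
\end{theorem}

Part (a) contains~\eqref{eq.GP}. Part (c) says that no better bound can be stated in terms of $\bar A$, $\mu$, the solution, and the gradient there.

Recall from~\cite{GP18} that $L_{f,A}$ is the smallest constant such that
\begin{equation}\label{eq.L}
f(Ax)\le f(Az)+\ip{\nabla f(Az)}{A(x-z)}+\frac{L_{f,A}}2\|x-z\|_1^2\quad\text{for all }x,z\in\Delta_{n-1}.
\end{equation}
We have $\|EA(x-z)\|\le\frac12\diam(EA)\|x-z\|_1$, with equality at a suitable pair of vertices. Hence $L_{f,A}\le L\,\diam(EA)^2/4$ when $g$ is $L$-smooth, with equality when $g=\frac12\|\cdot\|_2^2$ and the norm is Euclidean. Taking this $g$ and $E=Q^{1/2}$ in Theorem~\ref{thm.cap} gives an identity in place of the inequality in~\cite[Corollary 4]{GP18}.

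\begin{corollary}\label{cor.quad}
Let $f(u)=\frac12\ip{Qu}{u}+\ip bu$ with $Q$ symmetric positive semidefinite, and suppose $\bar A=\matr{Q^{1/2}A\\ b\transp A}$ has at least two different columns. If $u^\star$ solves~\eqref{eq.prob}, $v=Q^{1/2}u^\star$, and $\bar y^\star=(v,\ip b{u^\star})$, then for the Euclidean norm
\[
\mu^\star_{f,A}=\frac{\Theta_{1,v}(\bar A,\bar y^\star)^2}{4},\qquad
\frac{L_{f,A}}{\mu^\star_{f,A}}=\frac{\diam(Q^{1/2}A)^2}{\Theta_{1,v}(\bar A,\bar y^\star)^2}.
\]
\end{corollary}

The proof of Theorem~\ref{thm.cap} uses three lemmas. The first one identifies chords with the points at a given distance from $Z_A(u)$.

\begin{lemma}\label{lem.sphere}
For every matrix $A$ with $n$ columns, every $u\in\conv(A)$, and every $\delta\in(0,1]$,
\[
\{Ax-u:x\in\Delta_{n-1},\ \dist(x,Z_A(u))=2\delta\}=\{\delta w:(\delta,w)\in\C(A,u)\}.
\]
\end{lemma}

\begin{proof}
We use the identity $\frac12\|x-z\|_1=\sum_i(x_i-z_i)_+$, valid for $x,z\in\Delta_{n-1}$.

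Let $(\delta,w)\in\C(A,u)$, with $\ell,q_0,q_1,q_2$ as in Definition~\ref{def.cap}. Write $q_j=Ax^j$, where $x^j\in\Delta_{n-1}$ is supported on the columns allowed for $q_j$. Put
\[
x:=\delta x^2+(1-\delta)x^1,\qquad z:=\delta x^0+(1-\delta)x^1.
\]
Then $z\in Z_A(u)$, $Ax-u=\delta w$, and $\|x-z\|_1\le2\delta$. Let $h_i:=\min\{1,\ell(a_i)\}\in[0,1]$. We have $\ip hx=\delta+(1-\delta)\ell(q_1)=\delta+\ell(u)$, while $\ip h{z'}\le\ell(u)$ for every $z'\in Z_A(u)$. Thus $\frac12\|x-z'\|_1\ge\ip h{x-z'}\ge\delta$, and so $\dist(x,Z_A(u))=2\delta$.

Conversely, suppose $\dist(x,Z_A(u))=2\delta$ is attained at $z$. Then $z$ minimizes the convex function $z'\mapsto\sum_i(x_i-z_i')_+$ subject to $Az'=u$, $\ip{\1}{z'}=1$, $z'\ge0$. These constraints are linear, so the optimality conditions provide a subgradient $-h$ with $h\in[0,1]^n$ and an affine function $\ell$, formed from the multipliers of the equations, such that
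\[
h_i=1\text{ if }x_i>z_i,\qquad h_i=0\text{ if }x_i<z_i,\qquad \ell(a_i)\ge h_i\text{ with equality if }z_i>0.
\]
Therefore $\ell\ge0$ on $A$. Moreover $\ell(a_i)=0$ if $z_i>x_i$, $\ell(a_i)\le1$ if $z_i>0$, and $\ell(a_i)\ge1$ if $x_i>z_i$. Set
\[
q_0:=\frac{A(z-x)_+}{\delta},\qquad q_1:=\frac{A\min\{x,z\}}{1-\delta},\qquad q_2:=\frac{A(x-z)_+}{\delta},
\]
where the minimum is entrywise and $q_1:=q_0$ if $\delta=1$. These points satisfy Definition~\ref{def.cap}(a), and $Ax-u=\delta(q_2-q_0)$.
\end{proof}

\begin{lemma}\label{lem.faces}
Let $v\in\R^p$.
\begin{itemize}
\item[(a)] If $\bar y\in F(v)$ and $(\delta,\bar w)\in\C(\bar A,\bar y)$, then $\bar w\in W(v)$.
\item[(b)] If $\bar w\in W(v)$, then there is $\bar y\in F(v)$ such that $(\delta,\bar w)\in\C(\bar A,\bar y)$ for all $\delta\in(0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $F(v)$ is a face and $\bar y=\delta q_0+(1-\delta)q_1$ with $\delta>0$, we have $q_0\in F(v)$. So $q_0$ lies in the face $G:=\{q\in F(v):\ell(q)=0\}$ of $F(v)$, and $q_2\in\conv(\bar A\setminus G)$.

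(b) Write $\bar w=q_2-q_0$ with $q_0\in G$ and $q_2\in\conv(\bar A\setminus G)$. As $G$ is a face of $\conv(\bar A)$, some affine $\ell$ vanishes on $G$ and is at least $1$ on $\bar A\setminus G$. Take $\bar y=q_1=q_0$.
\end{proof}

\begin{lemma}\label{lem.extremal}
Let $\mu,\epsilon>0$, $v\in\R^p$, $\bar y\in F(v)$, and $(\delta,\bar w)\in\C(\bar A,\bar y)$. There is a $\mu$-strongly convex quadratic $g$ with $\nabla g(y)=v$ for which $Z^\star=Z_{\bar A}(\bar y)$ and some $x\in\Delta_{n-1}$ satisfies
\[
\dist(x,Z^\star)=2\delta,\qquad f(Ax)-f^\star\le\frac{(1+\epsilon)\mu}{2}\delta^2\|w\|^2+\delta\ip{\bar v}{\bar w}.
\]
\end{lemma}

\begin{proof}
Choose $K$ with $\|\cdot\|^2\le K\|\cdot\|_2^2$. Decompose $d\in\R^p$ as $d=tw+d'$ with $d'\perp w$, taking $t=0$ if $w=0$. The quadratic form
\[
\psi(d):=(1+\epsilon)t^2\|w\|^2+(1+1/\epsilon)K\|d'\|_2^2
\]
satisfies $\psi(d)\ge(\|tw\|+\|d'\|)^2\ge\|d\|^2$ and $\psi(w)=(1+\epsilon)\|w\|^2$. Hence $g(y'):=\ip v{y'}+\frac\mu2\psi(y'-y)$ is $\mu$-strongly convex, $\nabla g(y)=v$, and
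\[
f(Ax)-\ip{\bar v}{\bar y}=\frac\mu2\psi(EAx-y)+\ip{\bar v}{\bar Ax-\bar y}.
\]
Both terms on the right are nonnegative, and both vanish exactly when $\bar Ax=\bar y$. So $f^\star=\ip{\bar v}{\bar y}$ and $Z^\star=Z_{\bar A}(\bar y)$. Lemma~\ref{lem.sphere} supplies $x$ with $\dist(x,Z^\star)=2\delta$ and $\bar Ax-\bar y=\delta\bar w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cap}]
Fix $z\in Z^\star$ and let $\bar y^\star=\bar Az$ and $v=\nabla g(y^\star)$. The first-order condition at $z$ says that $\bar y^\star\in F(v)$. For $x\in\Delta_{n-1}$,
\begin{equation}\label{eq.split}
f(Ax)-f^\star=D_g(EAx,y^\star)+\ip{\bar v}{\bar Ax-\bar y^\star}.
\end{equation}
The two terms are nonnegative, and both vanish exactly when $\bar Ax=\bar y^\star$. Thus $Z^\star=Z_{\bar A}(\bar y^\star)$. Applying Lemma~\ref{lem.sphere} to $\bar A$ in~\eqref{eq.mustar} gives
\[
4\mu^\star_{f,A}=\inf_{(\delta,\bar w)\in\C(\bar A,\bar y^\star)}\left\{\frac{2D_g(y^\star+\delta w,y^\star)}{\delta^2}+\frac2\delta\ip{\bar v}{\bar w}\right\}.
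\]
The first term in braces is at least $\mu\|w\|^2$, which proves the inequality in (a). For (b), that term is at most $L\|w\|^2$, where as usual $L\ge\mu$, and the second term is nonnegative.

Lemma~\ref{lem.faces}(a) and $\delta\le1$ give $\Theta_{\mu,v}(\bar A,\bar y)\ge\Phi_{\mu,v}(\bar A)$ for every $\bar y\in F(v)$. Lemma~\ref{lem.faces}(b), applied with $\delta=1$ to a vector attaining $\Phi_{\mu,v}(\bar A)$, gives equality for some $\bar y$. This completes (a). For (c), apply Lemma~\ref{lem.extremal} to each pair in $\C(\bar A,\bar y^\star)$ and let $\epsilon\to0$.
\end{proof}

\subsection{A bound in terms of slacks and multipliers}\label{subsec.margin}

Chords can be estimated from an inequality description of the polytope. Write
\begin{equation}\label{eq.slack}
\conv(A)=\{u\in\aff(A):s(u)\ge0\},\qquad s_j(a)\in\{0\}\cup[1,\infty)\ \text{ for all }j\text{ and }a\in A,
\end{equation}
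where $s:\R^m\to\R^N$ is affine. Any description takes this form after its inequalities are scaled.

\begin{theorem}\label{thm.margin}
Suppose~\eqref{eq.slack} holds, $u^\star$ solves~\eqref{eq.prob}, and $\nu>0$ and $\lambda\in\R^N_+$ satisfy
\begin{equation}\label{eq.hyp}
f(u)-f^\star\ge\ip{\lambda}{s(u)}+\frac\nu2\|(s(u)-s(u^\star))_+\|_2^2\quad\text{for all }u\in\conv(A).
\end{equation}
Define the {\em margins} $\rho_j:=s_j(u^\star)+\lambda_j/\nu$. Let $\tau>0$ be such that
\begin{equation}\label{eq.tau}
\sum_{j:\,s_j(a)=0}(\tau-\rho_j)_+\le1
\end{equation}
for every column $a$ in the smallest face of $\conv(A)$ containing $u^\star$. Then
\[
\mu^\star_{f,A}\ge\frac{\nu\tau}{8}.
\]
\end{theorem}

Hypothesis~\eqref{eq.hyp} is easy to meet. Suppose $f$ is differentiable and $\mu_f$-strongly convex on $\conv(A)$. Let $\lambda$ be a vector of Lagrange multipliers, so that $\ip{\nabla f(u^\star)}{u-u^\star}=\ip\lambda{s(u)}$ on $\aff(A)$. If $\|(s(u)-s(u^\star))_+\|_2\le\chi\|u-u^\star\|$ on $\conv(A)$, then~\eqref{eq.hyp} holds with $\nu=\mu_f/\chi^2$. For $f$ as in Theorem~\ref{thm.cap}, one can pass to the function $(y,t)\mapsto g(y)+t$ and the matrix $\bar A$, which have the same growth constant. Since the last term of~\eqref{eq.split} is nonnegative and bounded, \eqref{eq.hyp} then holds with half the Lagrange multipliers and some $\nu>0$.

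The bound is simplest for $0/1$ polytopes cut from the cube by equations, such as unit flow polytopes and the Birkhoff polytope. The next corollary is proved in Section~\ref{subsec.proofs}.

\begin{corollary}\label{cor.cube}
Suppose $A\subseteq\{0,1\}^m$ has at least two different columns and $\conv(A)=\{u\in[0,1]^m:Mu=h\}$. Let $f$ be differentiable and $\mu_f$-strongly convex on $\conv(A)$ for the Euclidean norm, with minimizer $u^\star$. Let $\xi=\nabla f(u^\star)-M\transp\pi$, where $\pi$ is a Lagrange multiplier for $Mu=h$. Define $\tau$ by
\[
\sum_{i=1}^m(\tau-\rho_i)_+=1,\qquad\text{where }\ \rho_i:=\min\{u_i^\star,1-u_i^\star\}+\frac{|\xi_i|}{\mu_f}.
\]
Then $\mu^\star_{f,A}\ge\mu_f\tau/8$. If $A=\{0,1\}^m$, so that $\xi=\nabla f(u^\star)$, and $f$ is $L_f$-smooth, then
\[
\frac{\mu_f\tau}{8}\le\mu^\star_{f,A}\le\frac{L_f\tau}{2}.
\]
\end{corollary}

The number $\tau$ can be found by sorting the margins. It is always at least $1/m$. If all but $k\ge1$ of the margins are at least $1/k$, then $\tau\ge1/k$ in every dimension.

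\begin{example}\label{ex.cube}
Let $A=\{0,1\}^m$ and $f(u)=\frac12\|u-c\|_2^2$. Then $\rho_i=\min\{|c_i|,|1-c_i|\}$ and $\tau/8\le\mu^\star_{f,A}\le\tau/2$. The facial distance of the cube is $1/\sqrt m$~\cite{LJ,PR}. So for $c\in(0,1)^m$ the bound~\eqref{eq.GP} equals $1/(4m)$, and the smallest face containing the solution is the whole cube.
\begin{itemize}
\item[(a)] If $c=(\epsilon,\frac12,\dots,\frac12)$ with $\epsilon\in(0,1)$, then $\tau\ge\frac12$ and $\mu^\star_{f,A}\ge\frac1{16}$.
\item[(b)] If $c_i=i/(2m)$, then $1\le\int_0^\infty(\tau-\frac t{2m})_+\,dt=m\tau^2$. Also $k\tau\le1+\sum_{i\le k}\rho_i$ for every $k\le m$, and $k=\lceil\sqrt m\,\rceil$ gives $\tau\le2/\sqrt m$. Hence
\[
\frac1{8\sqrt m}\le\mu^\star_{f,A}\le\frac1{\sqrt m}.
\]
\item[(c)] If $m=2$ and $c=(\frac12-\epsilon,\frac12-\epsilon)$ with $\epsilon\in(0,\frac12)$, then $\tau=1-\epsilon$. Every optimal weight vector gives the origin weight at least $2\epsilon$. The vector $x$ with weight $\frac12$ on each of $(1,0)$ and $(0,1)$ therefore has $\dist(x,Z^\star)\ge4\epsilon$, and $f(Ax)=\epsilon^2$. So $\mu^\star_{f,A}\le\frac18$, and the constant $\frac18$ in Theorem~\ref{thm.margin} cannot be increased.
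\end{itemize}
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm.margin}]
Let $x\in\Delta_{n-1}\setminus Z^\star$, $u:=Ax$, and $2\delta:=\dist(x,Z_A(u^\star))\ge\dist(x,Z^\star)$. By Lemma~\ref{lem.sphere}, $u-u^\star=\delta(q_2-q_0)$ with $\ell,q_0,q_1,q_2$ as in Definition~\ref{def.cap}. The point $q_0$ lies in the smallest face containing $u^\star$, so that face has a column $a$ with $\ell(a)=0$. Let $J:=\{j:s_j(a)=0\}$.

By Farkas' lemma, $\ell=\eta_0+\ip\eta{s(\cdot)}$ on $\aff(A)$ for some $\eta_0\ge0$ and $\eta\in\R^N_+$. Since $\ell(a)=0$, we have $\eta_0=0$ and $\eta_j=0$ for $j\notin J$. Put $\sigma_j:=\min\{1,\eta_j\}$. Every column $a'$ with $\ell(a')\ge1$ satisfies $\ip\sigma{s(a')}\ge1$. Indeed, either some $j$ has $\eta_j\ge1$ and $s_j(a')>0$, in which case $\sigma_js_j(a')\ge1$ by~\eqref{eq.slack}, or else $\ip\sigma{s(a')}=\ell(a')$. It follows that $\ip\sigma{s(q_2)}\ge1$, while $\ip\sigma{s(q_0)}\le\ell(q_0)=0$. With $d:=(s(q_2)-s(q_0))_+$ we obtain
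\begin{equation}\label{eq.sigma}
\ip\sigma d\ge1,\qquad\ip\sigma{s(u^\star)}\le\ell(u^\star)\le1.
\end{equation}

Next, $(s(u)-s(u^\star))_+=\delta d$. Since $s(u)$ and $s(u^\star)$ are nonnegative, this also gives $s(u)\ge\delta d\ge\delta^2d$. Thus~\eqref{eq.hyp} yields, for $r:=\lambda/\nu$,
\[
\frac{2(f(u)-f^\star)}{\nu\delta^2}\ge\sum_{j\in J}(d_j^2+2r_jd_j)\ge\tau\ip\sigma d-\sum_{j\in J}\left(\frac{\tau\sigma_j}2-r_j\right)_+^2.
\]
The second step uses $t^2-2\beta t\ge-(\beta_+)^2$ for $t\ge0$. Because $0\le\sigma_j\le1$ and $r_j\ge0$, the number $(\tau\sigma_j/2-r_j)_+$ is at most $\tau/2$ and at most $\sigma_j(\tau-r_j)_+/2$. Hence
\[
\left(\frac{\tau\sigma_j}2-r_j\right)_+^2\le\frac\tau4\,\sigma_j(\tau-r_j)_+\le\frac\tau4\Big((\tau-\rho_j)_++\sigma_js_j(u^\star)\Big).
\]
By~\eqref{eq.tau} and~\eqref{eq.sigma}, these terms add up to at most $\tau/2$ over $J$. Therefore
\[
2(f(u)-f^\star)\ge\frac{\nu\tau}2\delta^2\ge\frac{\nu\tau}8\dist(x,Z^\star)^2.\qedhere
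\]
\end{proof}

\subsection{The horizontal and vertical facial distances}\label{subsec.huber}

The preceding bounds use information about the solution. We now ask what can be said from $\bar A$ and $\mu$ alone.

\begin{definition}\label{def.hv}
Suppose $EA$ has at least two different columns. The {\em horizontal} and {\em vertical facial distances} of $\bar A$ are
\begin{align*}
\hor(\bar A)&:=\min\{\|w\|:v\in\R^p,\ \bar w\in W(v),\ \ip{\bar v}{\bar w}=0\},\\
\ver(\bar A)&:=\min\{t:v\in\R^p,\ (0,t)\in W(v)\},
\end{align*}
where the minimum of the empty set is $\infty$.
\end{definition}

For $\bar w=q_2-q_0$ with $q_0\in G$ and $q_2\in\conv(\bar A\setminus G)$, the condition $\ip{\bar v}{\bar w}=0$ says that $q_2\in F(v)$. So both minima involve $v$ only through the finitely many faces $F(v)$. They are attained, and they are positive because $0\notin W(v)$ and $\ip{\bar v}{\cdot}\ge0$ on $W(v)$. The number $\hor(\bar A)$ is the least facial distance of the projection to $\R^p$ of the columns in a lower face. It is finite, since the projections of the lower faces cover $\conv(EA)$. When $b=0$, it is the facial distance of $EA$, and $\ver(\bar A)=\infty$.

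Multiplying $b$ by $\beta>0$ multiplies $\ver(\bar A)$ by $\beta$ and leaves $\hor(\bar A)$ unchanged. Moreover, projection is injective on each lower face, so for every $b$
\begin{equation}\label{eq.kiss}
\hor(\bar A)\ge\Psi(EA):=\min_{S,T}\ \dist(\conv(S),\conv(T))>0.
\end{equation}
Here $S,T$ range over nonempty subsets of $EA$ with disjoint convex hulls. For lattice points in a cube, this last quantity is studied in~\cite{DOPP}.

For $\kappa>0$, $\gamma\in(0,\infty]$, and $\delta\ge0$, define the Huber function, with $\infty\cdot0=0$, by
\[
H_{\kappa,\gamma}(\delta):=\min_{t\ge0}\left\{\frac\kappa2t^2+\gamma(\delta-t)_+\right\}=
\begin{cases}\kappa\delta^2/2&\text{if }\delta\le\gamma/\kappa,\\ \gamma\delta-\gamma^2/(2\kappa)&\text{if }\delta>\gamma/\kappa.\end{cases}
\]

\begin{theorem}\label{thm.huber}
Suppose $EA$ has at least two different columns. Let $f$ be given by~\eqref{eq.f}, where $g:\R^p\to\R\cup\{\infty\}$ is lower semicontinuous, $\mu$-strongly convex, and finite at some point of $\conv(EA)$. Then for $\varphi=\hor(\bar A)$ and $\gamma=\ver(\bar A)$,
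\begin{equation}\label{eq.huber}
f(Ax)-f^\star\ge H_{\mu\varphi^2,\gamma}\left(\frac{\dist(x,Z^\star)}2\right)\quad\text{for all }x\in\Delta_{n-1}.
\end{equation}
Conversely, if $\varphi,\gamma>0$ satisfy~\eqref{eq.huber} for all $\mu>0$ and all $\mu$-strongly convex quadratics $g$, then $\varphi\le\hor(\bar A)$ and $\gamma\le\ver(\bar A)$.
\end{theorem}

The function $g$ may, for example, include the indicator of a closed convex set that only touches $\conv(EA)$. In that case there need not be any multiplier to play the role of $v$ in~\eqref{eq.GP}. The theorem also determines the worst growth constant over all $g$ within a factor $4/3$.

\begin{corollary}\label{cor.worst}
Fix $A,E,b,\mu$ and let $g$ range over the functions allowed in Theorem~\ref{thm.huber}. Then
\[
\frac3{16}\min\{\mu\hor(\bar A)^2,\,2\ver(\bar A)\}\le\inf_g\mu^\star_{f,A}\le\frac14\min\{\mu\hor(\bar A)^2,\,2\ver(\bar A)\}.
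\]
\end{corollary}

\begin{example}\label{ex.triangle}
Let $A=\matr{0&1&0\\0&0&1}$ and $f(u)=\frac12u_1^2+\beta u_2$ with $\beta>0$. The columns of $\bar A$ are $(0,0)$, $(1,0)$, and $(0,\beta)$, so $\hor(\bar A)=1$ and $\ver(\bar A)=\beta$. For $u=Ax$ we have $\dist(x,Z^\star)=2(u_1+u_2)$. The least value of $f(Ax)$ at distance $2\delta$ from $Z^\star$ is therefore exactly $H_{1,\beta}(\delta)$, so~\eqref{eq.huber} is attained at every distance. For $\beta=\frac12$ we get $\mu^\star_{f,A}=\frac3{16}$, which is the lower bound in Corollary~\ref{cor.worst}. As $\beta\to0$ we have $\mu^\star_{f,A}\le\beta/2\to0$, while the curvature in~\eqref{eq.huber} stays equal to one.
\end{example}

Both distances can be bounded explicitly for unit flow problems in which some arcs have strongly convex costs and the others have linear costs. The following proposition is proved in Section~\ref{subsec.proofs}.

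\begin{proposition}\label{prop.TU}
Suppose $A\subseteq\{0,1\}^m$ and $\conv(A)=\{u\in[0,1]^m:Mu=h\}$ with $M$ totally unimodular. Suppose $E$ consists of $p$ rows of the identity matrix, $EA$ has at least two different columns, and $\R^p$ carries the Euclidean norm. Let $k:=\operatorname{rank}(M)+1$. Then
\[
\hor(\bar A)\ge\frac1{k\sqrt p}\ \text{ for all }b\in\R^m,\qquad\ver(\bar A)\ge\frac1k\ \text{ for all }b\in\mathbb Z^m.
\]
\end{proposition}

The proof of Theorem~\ref{thm.huber} goes through the parametric linear program
\[
\phi(y):=\min\{\ip b{Ax}:x\in\Delta_{n-1},\ EAx=y\},\qquad y\in\conv(EA).
\]
Let $S(y)$ be its solution set. The function $\phi$ is convex and piecewise affine. By linear programming duality, its graph is the union of the lower faces $F(v)$.

\begin{lemma}\label{lem.LP}
For all $x\in\Delta_{n-1}$ and $y\in\conv(EA)$,
\[
\frac{\dist(x,S(y))}2\le\frac{\|EAx-y\|}{\hor(\bar A)}+\frac{\ip b{Ax}-\phi(EAx)}{\ver(\bar A)}.
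\]
\end{lemma}

\begin{proof}
Let $\bar y:=(y,\phi(y))$, so that $S(y)=Z_{\bar A}(\bar y)$. We may assume $2\delta:=\dist(x,S(y))>0$. By Lemmas~\ref{lem.sphere} and~\ref{lem.faces}(a), the vector $\bar w:=(\bar Ax-\bar y)/\delta$ belongs to $W(v)$ whenever $\bar y\in F(v)$. This settles two special cases.

If $EAx=y$, then $\bar w=(0,t)$ with $\delta t=\ip b{Ax}-\phi(y)$. Since $t\ge\ver(\bar A)$, the inequality holds. If $\bar Ax$ and $\bar y$ lie in a common lower face $F(v)$, then $\ip{\bar v}{\bar w}=0$. So $\|EAx-y\|=\delta\|w\|\ge\delta\,\hor(\bar A)$, and the inequality holds again.

In general, the projections of the lower faces cover the segment from $EAx$ to $y$ by finitely many closed intervals. Thus the segment has consecutive points $EAx=y^0,y^1,\dots,y^k=y$ such that each pair $y^{i-1},y^i$ lies in the projection of one lower face. The first case gives $x^0\in S(y^0)$ with
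\[
\tfrac12\|x-x^0\|_1\le(\ip b{Ax}-\phi(EAx))/\ver(\bar A).
\]
The second case then gives $x^i\in S(y^i)$ with $\frac12\|x^{i-1}-x^i\|_1\le\|y^{i-1}-y^i\|/\hor(\bar A)$ for $i=1,\dots,k$. Adding these inequalities finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.huber}]
The function $g+\phi$ is lower semicontinuous and satisfies~\eqref{eq.sc} on the compact set $\conv(EA)$. It therefore has a unique minimizer $y^\star$, with finite value $f^\star$. Letting $t\to0$ in~\eqref{eq.sc} with $y'=y^\star$ gives $g(y)+\phi(y)\ge f^\star+\frac\mu2\|y-y^\star\|^2$. Hence $Z^\star=S(y^\star)$ and
\[
f(Ax)-f^\star\ge\frac\mu2\|EAx-y^\star\|^2+\big(\ip b{Ax}-\phi(EAx)\big).
\]
Let $2\delta:=\dist(x,Z^\star)$ and $t:=\|EAx-y^\star\|/\varphi$. By Lemma~\ref{lem.LP}, the term in parentheses is at least $\gamma(\delta-t)_+$. The right-hand side is thus at least $\frac12\mu\varphi^2t^2+\gamma(\delta-t)_+\ge H_{\mu\varphi^2,\gamma}(\delta)$.

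For the converse, apply Lemmas~\ref{lem.faces}(b) and~\ref{lem.extremal} to a vector attaining $\hor(\bar A)$. For all $\mu,\epsilon>0$ and $\delta\in(0,1]$, they give a quadratic $g$ and a point $x$ with
\begin{equation}\label{eq.horex}
\dist(x,Z^\star)=2\delta,\qquad f(Ax)-f^\star\le\tfrac12(1+\epsilon)\mu\hor(\bar A)^2\delta^2.
\end{equation}
For small $\delta$, inequality~\eqref{eq.huber} then forces $\varphi^2\le(1+\epsilon)\hor(\bar A)^2$. If $\ver(\bar A)<\infty$, apply the same lemmas with $\delta=1$ to a vector attaining $\ver(\bar A)$. For every $\mu>0$, they give a quadratic $g$ and a point $x$ with
\begin{equation}\label{eq.verex}
\dist(x,Z^\star)=2,\qquad f(Ax)-f^\star\le\ver(\bar A).
\end{equation}
Since $H_{\mu\varphi^2,\gamma}(1)\to\gamma$ as $\mu\to\infty$, we conclude that $\gamma\le\ver(\bar A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.worst}]
The upper bound follows from~\eqref{eq.horex} and~\eqref{eq.verex}. For the lower bound, let $\kappa=\mu\hor(\bar A)^2$ and $\gamma=\ver(\bar A)$. The ratio $H_{\kappa,\gamma}(\delta)/\delta^2$ is nonincreasing, so~\eqref{eq.huber} gives $4\mu^\star_{f,A}\ge2H_{\kappa,\gamma}(1)$. If $\kappa\le\gamma$, the right-hand side equals $\kappa$. Otherwise it equals $2\gamma-\gamma^2/\kappa$, which is at least $\frac34\kappa$ for $\gamma<\kappa\le2\gamma$ and at least $\frac34\cdot2\gamma$ for $\kappa\ge2\gamma$.
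\end{proof}

\subsection{Proofs of Corollary~\ref{cor.cube} and Proposition~\ref{prop.TU}}\label{subsec.proofs}

\begin{proof}[Proof of Corollary~\ref{cor.cube}]
The optimality conditions give $\xi_i\ge0$ if $u_i^\star=0$, $\xi_i\le0$ if $u_i^\star=1$, and $\xi_i=0$ otherwise. Take $s(u)=(u,\1-u)$ and $\lambda=(\xi_+,(-\xi)_+)$. Then $\|(s(u)-s(u^\star))_+\|_2=\|u-u^\star\|_2$, and~\eqref{eq.hyp} holds with $\nu=\mu_f$. Let $a$ be a column in the smallest face containing $u^\star$. For each $i$, exactly one of the two bounds on $u_i$ is tight at $a$. The margin of that bound is at least $\rho_i$, because $a_i=u_i^\star$ whenever $u_i^\star\in\{0,1\}$. So~\eqref{eq.tau} holds, and Theorem~\ref{thm.margin} gives the lower bound.

Now let $A=\{0,1\}^m$. After reflecting coordinates we may assume $u^\star\le\frac12\1$. Then $r:=\xi/\mu_f\ge0$ and $\rho=u^\star+r$. By Theorem~\ref{thm.cap}(b) with $E=I$ and $b=0$, it suffices to find $(\delta,w)\in\C(A,u^\star)$ with
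\begin{equation}\label{eq.goal}
\|w\|_2^2+\frac2\delta\ip rw\le2\tau.
\end{equation}
Suppose $S\subseteq\{1,\dots,m\}$ satisfies $\delta:=1-\sum_{i\in S}u_i^\star>0$ and $w\in\Delta_{m-1}$ is supported on $S$. Then $(\delta,w)\in\C(A,u^\star)$. To see this, take $\ell(u)=\sum_{i\in S}u_i$ and let $q_0$ be $u^\star$ with its entries in $S$ set to zero. Put $q_2=q_0+w$ and $q_1=q_0+(u^\star-q_0)/(1-\delta)$, or $q_1=q_0$ if $\delta=1$. These points are admissible because $\conv\{a\in A:\ell(a)=1\}$ is the product of the simplex on $S$ and the cube on the other coordinates.

The numbers $t_i:=(\tau-\rho_i)_+$ add up to one. Let $\theta$ be their sum over the indices with $u_i^\star=0$.

If $\theta\ge\frac12$, take $S=\{i:u_i^\star=0,\ t_i>0\}$ and $w_i=t_i/\theta$ on $S$. Then $\delta=1$, and $w_i+2r_i\le2(t_i+\rho_i)=2\tau$ on $S$. This gives~\eqref{eq.goal}.

If $\theta<\frac12$, then more than $1/(2\tau)$ indices satisfy $0<u_i^\star<\tau$. Let $S$ consist of $k:=\lceil1/(2\tau)\rceil$ of them. If $k=1$, then $\sum_{i\in S}u_i^\star\le\frac12$. If $k\ge2$, then $\tau<\frac12$ and $\sum_{i\in S}u_i^\star<k\tau<\frac12+\tau<1$. So $\delta>0$ in both cases. Since $r$ vanishes on $S$, the choice $w_i=1/k$ on $S$ gives~\eqref{eq.goal}.
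\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.TU}]
We use the standard conformal decomposition~\cite{Rock}. Every nonzero $d\in\ker M$ is a positive combination of nonzero vectors of minimal support in $\ker M$, whose nonzero entries have the same signs as the corresponding entries of $d$. Such vectors have at most $k$ nonzero entries. Since $M$ is totally unimodular, Cramer's rule lets us scale them to have entries in $\{0,\pm1\}$.

Let $\bar E:=\matr{E\\ b\transp}$. Take $\bar w=q_2-q_0\in W(v)$, with $q_0\in G$ and $q_2\in\conv(\bar A\setminus G)$. The set $G':=\{u\in\conv(A):\bar Eu\in G\}$ is a face of $\conv(A)$, so it is obtained by fixing some coordinates at $0$ or $1$. Write $q_2=\bar Eu$ with $u\in\conv(A\setminus G')$. Among the points $u'\in\conv(A)$ with $\bar Eu'=q_0$, choose one that minimizes $\|u-u'\|_1$. The total deviation from the fixed values is an affine function on the cube, and it is at least one on $A\setminus G'$. Hence $\|u-u'\|_1\ge1$.

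Decompose $u-u'=\sum_j\theta_jd^j$ as above, so that $\sum_j\theta_j\ge1/k$. Each point $u'+\theta_jd^j$ lies in $\conv(A)$ and is closer to $u$ than $u'$ is. Thus $\bar Ed^j\ne0$. Also $\ip{\bar v}{\bar Ed^j}\ge0$, because $q_0\in F(v)$. By the agreement of signs, $\|w\|_1=\sum_j\theta_j\|Ed^j\|_1$.

If $\ip{\bar v}{\bar w}=0$, then $\ip{\bar v}{\bar Ed^j}=0$ for all $j$. Together with $\bar Ed^j\ne0$, this forces $Ed^j\ne0$. So $\sqrt p\,\|w\|_2\ge\|w\|_1\ge1/k$. If instead $\bar w=(0,t)$, then $Ed^j=0$ and $\ip b{d^j}>0$ for all $j$. For integer $b$ we get $t=\sum_j\theta_j\ip b{d^j}\ge1/k$.
\end{proof}

\section{Linear convergence of first-order methods}\label{sec.algos}

We now apply the growth bounds to the two algorithms analyzed in~\cite{GP18}. Theorems~\ref{thm.cap} and~\ref{thm.margin} can be inserted directly into the rates proved there. Theorem~\ref{thm.huber} gives more than a bound on $\mu^\star_{f,A}$, because the linear part of the Huber function can slow down only a bounded number of iterations. The next lemma makes this precise.

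\begin{lemma}\label{lem.seq}
Let $K,\kappa>0$, $\gamma\in(0,\infty]$, and $\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_k>0$. Suppose that for at least $N$ indices $i<k$ there is $\delta_i\in(0,1]$ with
\begin{equation}\label{eq.prod}
\epsilon_i\ge H_{\kappa,\gamma}(\delta_i),\qquad\epsilon_i-\epsilon_{i+1}\ge\min\left\{\frac{\epsilon_i}2,\frac{\epsilon_i^2}{K\delta_i^2}\right\}.
\end{equation}
Then $\epsilon_k\le(1-r)^{N-1-4K/\gamma}\epsilon_0$, where $r:=\min\{\frac\kappa{2K},\frac12\}$.
\end{lemma}

\begin{proof}
Call an index satisfying~\eqref{eq.prod} {\em slow} if $\epsilon_{i+1}>(1-r)\epsilon_i$. It suffices to show that at most $1+4K/\gamma$ indices are slow. At a slow index the minimum in~\eqref{eq.prod} is its second term, and $\epsilon_i<\kappa\delta_i^2/2$. Thus $\delta_i>\gamma/\kappa$, and so $\epsilon_i\ge H_{\kappa,\gamma}(\delta_i)\ge\gamma\delta_i/2$. Together with $\delta_i\le1$, this gives
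\[
\epsilon_i-\epsilon_{i+1}\ge\frac{\max\{\epsilon_i^2,\gamma^2/4\}}K.
\]
The first term in the maximum yields $1/\epsilon_{i+1}\ge1/\epsilon_i+1/K$, so at most $1+2K/\gamma$ slow indices have $\epsilon_i>\gamma/2$. The second term shows that at most $2K/\gamma$ slow indices have $\epsilon_i\le\gamma/2$.
\end{proof}

\subsection{Frank-Wolfe algorithm with away steps}

Algorithm~\ref{alg.FW} uses the step size of~\cite{GP18}. The vectors $e_1,\dots,e_n$ are the vertices of $\Delta_{n-1}$.

\begin{algorithm}[ht]
\caption{Frank-Wolfe algorithm with away steps}\label{alg.FW}
\begin{algorithmic}[1]
\State Let $x_0$ be a vertex of $\Delta_{n-1}$
\For{$k=0,1,2,\dots$}
\State $u_k:=Ax_k$;\quad $c:=A\transp\nabla f(u_k)$
\State $j:=\argmin_l c_l$;\quad $i:=\argmax\{c_l:\ip{e_l}{x_k}>0\}$
\If{$\ip c{x_k-e_j}\ge\ip c{e_i-x_k}$}
\State $d:=e_j-x_k$;\quad $\alpha_{\max}:=1$
\Else
\State $d:=x_k-e_i$;\quad $\alpha_{\max}:=\ip{e_i}{x_k}/(1-\ip{e_i}{x_k})$
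\EndIf
\State $\zeta_k:=-\ip cd$;\quad $\alpha_k:=\min\{\alpha_{\max},\zeta_k/(4L_{f,A})\}$;\quad $x_{k+1}:=x_k+\alpha_kd$
\EndFor
\end{algorithmic}
\end{algorithm}

According to~\cite[Proposition 3]{GP18}, the iterates satisfy
\begin{equation}\label{eq.GPrate}
f(u_k)-f^\star\le\left(1-\min\left\{\frac{\mu^\star_{f,A}}{16L_{f,A}},\frac12\right\}\right)^{k/2}(f(u_0)-f^\star).
\end{equation}
On the cube, Corollary~\ref{cor.cube} shows that $O\big((1+\frac{L_f}{\mu_f}\cdot\frac m\tau)\log\frac1\epsilon\big)$ iterations reduce the gap by a factor $\epsilon\le\frac12$. In Example~\ref{ex.cube}(a) and (b), the dependence on the dimension is $m$ and $m^{3/2}$ respectively, where~\eqref{eq.GP} gives $m^2$. The next result separates the effect of the linear term from the rate.

\begin{proposition}\label{prop.FW}
Let $f$ be as in Theorem~\ref{thm.huber}, with $g$ differentiable on $\conv(EA)$ and $L_{f,A}<\infty$. Then the iterates of Algorithm~\ref{alg.FW} satisfy
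\[
f(u_k)-f^\star\le(1-r)^{k/2-k_0}(f(u_0)-f^\star),
\]
where
\[
r=\min\left\{\frac{\mu\hor(\bar A)^2}{64L_{f,A}},\frac12\right\},\qquad k_0=1+\frac{128L_{f,A}}{\ver(\bar A)}.
\]
\end{proposition}

\begin{proof}
The one-step estimate is that of~\cite{GP18}, and the count of drop steps is due to~\cite{LJ}. We repeat both. Let $\epsilon_k:=f(u_k)-f^\star$. Since $\|d\|_1\le2$ and $\alpha_k\le\zeta_k/(4L_{f,A})$, inequality~\eqref{eq.L} gives
\begin{equation}\label{eq.dec}
\epsilon_k-\epsilon_{k+1}\ge\alpha_k\zeta_k-2L_{f,A}\alpha_k^2\ge\frac{\alpha_k\zeta_k}2\ge2L_{f,A}\alpha_k^2.
\end{equation}
So the gaps are nonincreasing, and we may assume they are positive. Let $z\in Z^\star$ attain $2\delta_k:=\dist(x_k,Z^\star)$. Convexity gives $\epsilon_k\le\ip c{x_k-z}\le\ip c{x_k-e_j}\le\zeta_k$. The positive and negative parts of $x_k-z$ each have total weight $\delta_k$, and the positive part is supported where $x_k$ is positive. Hence also $\epsilon_k\le\delta_k(c_i-c_j)\le2\delta_k\zeta_k$.

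Call iteration $k$ a drop step if $\alpha_k=\alpha_{\max}<1$. At any other iteration, either $\alpha_k\ge1$ or $\alpha_k=\zeta_k/(4L_{f,A})$. Then~\eqref{eq.dec} yields
\[
\epsilon_k-\epsilon_{k+1}\ge\min\left\{\frac{\zeta_k}2,\frac{\zeta_k^2}{8L_{f,A}}\right\}\ge\min\left\{\frac{\epsilon_k}2,\frac{\epsilon_k^2}{32L_{f,A}\delta_k^2}\right\}.
\]
A drop step removes one index from the support of the iterate, and any other step adds at most one. As $x_0$ is a vertex, at most $k/2$ of the first $k$ iterations are drop steps. Now apply Theorem~\ref{thm.huber} and Lemma~\ref{lem.seq} with $K=32L_{f,A}$ and $N=k/2$.
\end{proof}

If $g$ is $L$-smooth, then~\eqref{eq.kiss} shows that for every $b$
\[
r\ge\frac\mu{16L}\cdot\frac{\Psi(EA)^2}{\diam(EA)^2}.
\]
In the setting of Proposition~\ref{prop.TU} with integer $b$, we have $\diam(EA)^2\le p$, and the iteration count is
\[
O\left(Lpm+\frac L\mu\,p^2m^2\log\frac1\epsilon\right),
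\]
whatever the size of $b$ and of $\nabla g$.

The order of the delay $k_0$ cannot be reduced. In Example~\ref{ex.triangle}, start from $u_0=(0,1)$, so that $\epsilon_0=\beta=\ver(\bar A)$. Halving the gap requires $\|x_k-x_0\|_1\ge1$. On the other hand, \eqref{eq.dec} and the Cauchy-Schwarz inequality give
\[
\|x_k-x_0\|_1^2\le4k\sum_{i<k}\alpha_i^2\le\frac{2k\epsilon_0}{L_{f,A}}.
\]
So at least $L_{f,A}/(2\ver(\bar A))$ iterations are needed. In this example $L_{f,A}=\frac14$, and Proposition~\ref{prop.FW} gives $O(\frac1\beta+\log\frac1\epsilon)$ iterations. For small $\beta$, the bound~\eqref{eq.GPrate} gives order $\frac1\beta\log\frac1\epsilon$, even with the exact value of $\mu^\star_{f,A}$.

\subsection{Projected gradient}

Let $L_2$ be the smallest constant for which~\eqref{eq.L} holds with $\|x-z\|_2$ in place of $\|x-z\|_1$. Starting from any $x_0\in\Delta_{n-1}$, the projected gradient algorithm sets
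\begin{equation}\label{eq.PG}
x_{k+1}:=\argmin_{x\in\Delta_{n-1}}\left\{\ip{\nabla f(Ax_k)}{A(x-x_k)}+\frac{L_2}2\|x-x_k\|_2^2\right\}.
\end{equation}

\begin{proposition}\label{prop.PG}
Let $f$ be as in Theorem~\ref{thm.huber}, with $g$ differentiable on $\conv(EA)$ and $L_2<\infty$. Then the iterates~\eqref{eq.PG} satisfy
\[
f(Ax_k)-f^\star\le(1-r)^{k-k_0}(f(Ax_0)-f^\star),
\]
where
\[
r=\min\left\{\frac{\mu\hor(\bar A)^2}{16L_2},\frac12\right\},\qquad k_0=1+\frac{32L_2}{\ver(\bar A)}.
\]
\end{proposition}

\begin{proof}
Let $\epsilon_k:=f(Ax_k)-f^\star$, and let $z\in Z^\star$ attain the $\ell_1$ distance $2\delta_k:=\dist(x_k,Z^\star)$. Compare $x_{k+1}$ with $x_k+\theta(z-x_k)$ in~\eqref{eq.PG}. Convexity and $\|z-x_k\|_2\le2\delta_k$ give
\[
\epsilon_k-\epsilon_{k+1}\ge\theta\epsilon_k-2L_2\theta^2\delta_k^2\quad\text{for all }\theta\in[0,1].
\]
So the gaps are nonincreasing, and we may assume they are positive. The choice $\theta=\min\{1,\epsilon_k/(4L_2\delta_k^2)\}$ and Theorem~\ref{thm.huber} show that~\eqref{eq.prod} holds at every iteration with $K=8L_2$. Lemma~\ref{lem.seq} completes the proof.
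\end{proof}

\end{document}
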